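# Hierarchical ℓ1 minimization is minimax among convex decoders for Gaussian sampling of models with nested approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsity model has the nested approximation property (NAP) if the best $k$-term approximation of a signal grows by one index at a time as $k$ increases. We ask how much of such a model a convex decoder can exploit. We consider noiseless Gaussian measurements and regularizers fixed before the matrix is drawn, and measure performance by the probability of exact recovery of the worst signal in the model. Every NAP model determines a canonical chain of nested index sets. We prove that every convex regularizer is matched or outperformed by ℓ1 minimization with one weight per layer of this chain, in every dimension and for all numbers of measurements at once. This yields the sharp threshold of convex decoding for all NAP models, and shows that the plain ℓ1 norm is exactly optimal for $K$-sparse signals. Conversely, weighted ℓ1 minimization remains optimal under all side information on the support only if the supports are those of a NAP model.

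## 1 Introduction

Compressive sampling (CS) reconstructs a vector with few nonzero coefficients from few linear measurements. Prior knowledge about the positions of these coefficients should reduce the number of measurements, and a common way to use it is to build it into a convex regularizer.

Baraniuk et al. [2] describe such knowledge by a model, that is, a list of allowed supports of each size. Their treatment of compressible signals rests on the nested approximation property (NAP), which requires the best approximations of increasing size to have increasing supports. Colonnese et al. [1] keep nestedness as the only structural assumption. Their Hierarchical CoSaMP receives a chain of index sets $\mathbb L_0\subset\dots\subset\mathbb L_L$ and reconstructs one layer after another. They raise the question of how to choose the chain, and give application-dependent guidelines.

Two kinds of nesting meet in [1]. The chain in the NAP of [2] changes with the signal, and a NAP model can encode intricate constraints, such as the acyclicity of a set of edges. The chain given to the algorithm is the same for all signals, and it carries only a few counts. This suggests the following question: *does every NAP model have a fixed chain which contains everything that a convex decoder can use?*

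An answer requires an exact bound valid for all convex regularizers. To our knowledge, none was available even for ordinary sparsity. Traonmilin, Gribonval and Vaiter [3,4] prove that the ℓ1 norm is optimal for criteria based on restricted isometry constants. For the recovery probability itself, optimality was established for 1-sparse vectors in $\mathbb R^3$ among weighted ℓ1 norms [5], and general dimensions are described in [3,4] as seemingly out of reach.

We answer the question affirmatively for noiseless Gaussian measurements, regularizers chosen before the matrix is drawn, and the recovery probability of the worst individual signal. Theorem 4.1 has three parts.

- **Part I.** Every convex regularizer is dominated by a weighted ℓ1 seminorm that is constant on the layers of a canonical chain. The comparison is exact and non-asymptotic.
- **Part II.** The best convex decoder has a sharp threshold at an explicit number of measurements, determined by the sizes and sparsities of the layers.
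- **Part III.** Optimality of weighted ℓ1 minimization, required under all side information on the support, characterizes NAP models.

The paper is organized as follows. Section 2 fixes the setting, and Section 3 constructs the chain. Section 4 presents the decoder, proves the theorem and discusses related works. Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Compressive sampling basics

Let $\mathbb L=\{1,\dots,N\}$, and let $\alpha\in\mathbb R^N$ be the coefficient vector. We observe $\mathbf y=\Phi\alpha$, where $\Phi$ is an $M\times N$ matrix of independent standard Gaussian entries and $1\le M<N$.

A *regularizer* is a convex function $f:\mathbb R^N\to\mathbb R$ that does not depend on $\Phi$ or $\mathbf y$. No symmetry, separability or homogeneity is assumed. The associated decoder is

$$\text{minimize } f(z)\quad\text{subject to}\quad \Phi z=\mathbf y. \tag{1}$$

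Let $\mathsf P_M(f,\alpha)$ be the probability that $\alpha$ is the unique solution of (1). For a signal class $\Sigma$, set

$$\mathsf P_M(f,\Sigma)=\inf_{\alpha\in\Sigma}\mathsf P_M(f,\alpha).$$

For weights $w_i\ge0$, write $f_w(z)=\sum_i w_i|z_i|$. At a vector with support $\Omega$ and signs $\sigma$, the subdifferential of $f_w$ is

$$Q(w,\Omega,\sigma)=\{u:\ u_i=\sigma_iw_i\ \ (i\in\Omega),\quad |u_j|\le w_j\ \ (j\notin\Omega)\}.$$

We use a standard dual description of recovery. Put $d=N-M$, and let $g_0,g_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. For $h\ge0$ define

$$Z(w)=\sum_{j=1}^n w_j[-g_j,g_j],\qquad F(h;w_1,\dots,w_n)=\Pr\{hg_0\in\operatorname{int}Z(w)\}.$$

The function $F$ is symmetric in the $w_j$ and nonincreasing in $h$. It does not decrease when a weight is increased or a new weight is appended.

The kernel of $\Phi$ is distributed as the row space of $G=[g_1,\dots,g_N]$. The regularizer $f_w$ recovers $\alpha$ exactly when

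$$\sum_{i\in\Omega}\sigma_iw_iz_i+\sum_{j\notin\Omega}w_j|z_j|>0\quad\text{for all nonzero } z\in\ker\Phi .$$

Writing $z=G^{T}\theta$, this says that $\sum_{i\in\Omega}\sigma_iw_ig_i$ is interior to $\sum_{j\notin\Omega}w_j[-g_j,g_j]$. Hence

$$\mathsf P_M(f_w,\alpha)=F(\|w_\Omega\|_2;\,w_{\Omega^c}). \tag{2}$$

Similarly, the row space of $\Phi$ meets $Q$ exactly when $0\in GQ$. The boundary of a convex set has Gaussian measure zero, so

$$\Pr\{\operatorname{row}\Phi\cap Q(w,\Omega,\sigma)\ne\emptyset\}=F(\|w_\Omega\|_2;\,w_{\Omega^c})\qquad\text{if } w_\Omega\neq0. \tag{3}$$

## 3 CS of a model with nested approximations

A *model* is a sequence $\mathcal B_1,\dots,\mathcal B_K$, where $\mathcal B_k$ is a nonempty family of $k$-element subsets of $\mathbb L$. Call $\alpha$ *generic* if the sums $\sum_{i\in A}\alpha_i^2$, $A\subseteq\mathbb L$, are pairwise distinct. For such $\alpha$, let $\Omega_k(\alpha)$ be the member of $\mathcal B_k$ that captures the most energy. The model has the NAP if

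$$\Omega_1(\alpha)\subset\Omega_2(\alpha)\subset\dots\subset\Omega_K(\alpha)\quad\text{for every generic }\alpha .$$

This is Definition 5 of [2], imposed only where there are no ties.

Write $\mathcal B=\mathcal B_K$. The signal class $\Sigma$ of the model consists of the vectors whose support is contained in a member of $\mathcal B$. We assume that every index belongs to some member of $\mathcal B$, since the other indices can be deleted.

The two lemmas of this section are essentially known in matroid theory [6–9]. Their proofs are included in Appendix 1.

**Lemma 3.1.** *A family $\mathcal B$ is the last term of a NAP model if and only if it is the family of bases of a matroid.*

Let $r(A)=\max_{\Omega\in\mathcal B}|\Omega\cap A|$ be the rank function. The number of support indices guaranteed to fall in $A$ is

$$\rho(A)=\min_{\Omega\in\mathcal B}|\Omega\cap A|=K-r(A^c).$$

For a chain $\emptyset=\mathbb L_{-1}\subsetneq\mathbb L_0\subsetneq\dots\subsetneq\mathbb L_L=\mathbb L$, define the layers, their sizes, their sparsities and their densities by

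$$E_l=\mathbb L_l\setminus\mathbb L_{l-1},\quad N_l=|E_l|,\quad K_l=\rho(\mathbb L_l)-\rho(\mathbb L_{l-1}),\quad p_l=K_l/N_l .$$

Each layer carries a matroid of rank $K_l$, a minor of the original one, with rank function

$$r_l(A)=r(A\cup\mathbb L_l^c)-r(\mathbb L_l^c),\qquad A\subseteq E_l .$$

**Lemma 3.2.** *A NAP model has exactly one chain such that*

$$p_0>\dots>p_L>0\qquad\text{and}\qquad r_l(A)\ge p_l|A|\quad\text{for all } l \text{ and all } A\subseteq E_l. \tag{4}$$

*This chain is produced by step 1 of Algorithm 1 below. Any union of bases of $r_0,\dots,r_L$, one from each layer, belongs to $\mathcal B$.*

We call this chain *canonical* and use it from now on. It defines two further signal classes.

- $\Sigma^{\rm nest}$ consists of all vectors with at most $K_l+\dots+K_L$ nonzero entries outside $\mathbb L_{l-1}$, for each $l$. It retains nothing of the model except the chain and the counts.
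- $\Sigma^{\downarrow}$ consists of the vectors in $\Sigma$ with exactly $K_l$ nonzero entries in each $E_l$, each larger in magnitude than every entry of the later layers. These vectors also have the signal-wise NAP of [1] relative to the chain.

Since $r(\mathbb L_{l-1}^c)=K_l+\dots+K_L$, we have $\Sigma^\downarrow\subseteq\Sigma\subseteq\Sigma^{\rm nest}$.

## 4 Hierarchical ℓ1 minimization

A vector of *hierarchical weights* is a nonzero vector $v$ with $0\le v_0\le\dots\le v_L$. We write

$$f_v(z)=\sum_{l=0}^Lv_l\|z_{E_l}\|_1,\qquad \Pi_M(v)=F\Big(\big(\textstyle\sum_lK_lv_l^2\big)^{1/2};\ \underbrace{v_0,\dots,v_0}_{N_0-K_0},\dots,\underbrace{v_L,\dots,v_L}_{N_L-K_L}\Big).$$

By (2), $\Pi_M(v)$ is the probability that $f_v$ recovers a signal with exactly $K_l$ nonzero entries in each layer.

For a standard normal variable $\xi$ and $0<p\le1$, put

$$\psi(p)=\min_{\lambda\ge0}\big\{p(1+\lambda^2)+(1-p)\,\mathbb E(|\xi|-\lambda)_+^2\big\}.$$

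This is the usual phase transition curve of ℓ1 minimization [10]. The minimizer $\lambda(p)$ solves $p\lambda=(1-p)\mathbb E(|\xi|-\lambda)_+$, so it decreases with $p$.

---

**Algorithm 1** Hierarchical ℓ1 minimization

1. Starting from $\mathbb L_{-1}=\emptyset$, let $\mathbb L_l$ be a largest set $A\supsetneq\mathbb L_{l-1}$ maximizing
$$\frac{\rho(A)-\rho(\mathbb L_{l-1})}{|A\setminus\mathbb L_{l-1}|}.$$
Stop when $\mathbb L_l=\mathbb L$.
2. Set $v_l=\lambda(p_l)$ for $l=0,\dots,L$.
3. Solve (1) with $f=f_v$.

---

Step 1 takes polynomial time, by submodular minimization, if one can test whether a set is contained in an allowed support. Step 3 is a linear program.

### 4.1 Optimality on a model with nested approximations

**Theorem 4.1 (Part I: Exact optimality).** *Let $\Sigma$ be the signal class of a NAP model. For every regularizer $f$ there are hierarchical weights $v$ such that, for all $1\le M<N$,*

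$$\mathsf P_M(f,\Sigma)\le\mathsf P_M(f,\Sigma^\downarrow)\le\Pi_M(v)=\mathsf P_M(f_v,\Sigma^{\rm nest})=\mathsf P_M(f_v,\Sigma). \tag{5}$$

*Consequently $\max_f\mathsf P_M(f,\Sigma)=\max_v\Pi_M(v)$. This value depends on the model only through the numbers $N_l$ and $K_l$.*

*Proof.* If $f$ is constant, it never recovers anything and the inequalities hold for any $v$. In Steps 1–3 we assume that $f$ is not constant.

*Step 1: reduction to one convex set.* The set $C=\{z:f(z)\le f(0)+1\}$ is a closed convex neighborhood of $0$, and $C\ne\mathbb R^N$. Its polar $P$ is therefore compact and convex, contains $0$, and differs from $\{0\}$. The gauge of $C$ is $h_P(z)=\max_{u\in P}\langle u,z\rangle$. Its subdifferential at $z$ is the set $\operatorname{face}(P,z)$ of maximizers.

Suppose that $h_P(\alpha)=1$, so that $f(\alpha)=f(0)+1$. By convexity, $h_P(z)<1$ implies $f(z)<f(\alpha)$. Thus, if $f$ recovers $\alpha$, then $\alpha$ minimizes $h_P$ on $\alpha+\ker\Phi$. The optimality condition gives

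$$\mathsf P_M(f,\alpha)\le\Pr\{\operatorname{row}\Phi\cap\operatorname{face}(P,\alpha)\ne\emptyset\}. \tag{6}$$

*Step 2: a hard signal.* The following lemma, proved in Appendix 2, finds a signal at which this face nearly fits inside the subdifferential of a weighted ℓ1 seminorm.

**Lemma 4.1.** *Let $P\ne\{0\}$ be a compact convex set containing $0$. There are weights $w\ge0$, a set $\Omega\in\mathcal B$ with $|\Omega\cap E_l|=K_l$, and signs $\sigma$, with the following properties.*

*(i) $w_\Omega\neq0$, and $\sum_{i\in\Omega\cap E_l}w_i^2\ge p_l\sum_{i\in E_l}w_i^2$ for every $l$.*

*(ii) For every open set $O\supset Q(w,\Omega,\sigma)$ there is $\alpha\in\Sigma^\downarrow$ with $h_P(\alpha)=1$ and $\operatorname{face}(P,\alpha)\subset O$.*

Apply (6) with $O$ the $\eta$-neighborhood of $Q=Q(w,\Omega,\sigma)$, and let $\eta\downarrow0$. Since $Q$ is compact, the events $\{\operatorname{row}\Phi\cap O\ne\emptyset\}$ decrease to $\{\operatorname{row}\Phi\cap Q\ne\emptyset\}$. By (3),

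$$\mathsf P_M(f,\Sigma^\downarrow)\le F(\|w_\Omega\|_2;\,w_{\Omega^c}). \tag{7}$$

The weights $w$ do not depend on $M$.

*Step 3: making the weights hierarchical.* We need the following inequality for Gaussian zonotopes, proved in Appendix 3.

**Lemma 4.2.** *For $h>0$, the function $F(h;w)$ is Schur-concave in $w$. In particular, it does not decrease when any group of weights is replaced by its arithmetic mean.*

Let $W_l=\sum_{i\in E_l}w_i^2$. Take the greatest convex minorant of the points $(|\mathbb L_l|,\,W_0+\dots+W_l)$, $l=-1,\dots,L$, and let $v_l^2$ be its slope over layer $l$. Then $v$ is a vector of hierarchical weights.

Consider a maximal run of layers $l=a,\dots,b$ on which the slope has a common value $\bar v^2$. The partial sums $D_l=\sum_{k=a}^l(W_k-N_k\bar v^2)$ are nonnegative, and $D_b=0$. Summation by parts and (4) give

$$\sum_{l=a}^bp_l(W_l-N_l\bar v^2)=\sum_{l=a}^{b-1}(p_l-p_{l+1})D_l\ge0 .$$

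Let $E=E_a\cup\dots\cup E_b$. The last inequality and Lemma 4.1(i) yield the first bound below. The second follows from it because $D_b=0$:

$$\sum_{i\in E\cap\Omega}w_i^2\ge|E\cap\Omega|\,\bar v^2,\qquad \sum_{j\in E\setminus\Omega}w_j^2\le|E\setminus\Omega|\,\bar v^2 .$$

Summing the first bound over all runs gives $\|w_\Omega\|_2^2\ge\sum_lK_lv_l^2$. By the second, the arithmetic mean of the weights in $E\setminus\Omega$ is at most $\bar v$. Lemma 4.2 and the monotonicity of $F$ now bound the right side of (7) by $\Pi_M(v)$.

*Step 4: the worst signal for $f_v$.* Let $v$ be any hierarchical weights, regarded as a vector indexed by $\mathbb L$. Let $T$ be the support of a signal in $\Sigma^{\rm nest}$, and let $\Omega\in\mathcal B$ have $K_l$ elements in each layer.

Outside every $\mathbb L_{l-1}$, the set $T$ has at most as many elements as $\Omega$, and $T^c$ has at least as many as $\Omega^c$. Since $v$ is nondecreasing, it follows that $\|v_T\|_2\le\|v_\Omega\|_2$, and that some injection $\Omega^c\to T^c$ does not decrease any weight. By (2), the signal is recovered with probability at least $\Pi_M(v)$. Equality holds for $T=\Omega$, which proves the two equalities in (5).

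Finally, $\Pi_M$ is continuous and scale invariant on the hierarchical weights, so its maximum is attained. ∎

When $L\ge1$, the weights that maximize $\Pi_M$ exactly may depend on $M$. The explicit weights of Algorithm 1 attain the optimal threshold.

**Theorem 4.1 (Part II: Sharp threshold).** *Let $\Sigma$ be the signal class of a NAP model with $K<N$, and put*

$$\Delta=\sum_{l=0}^LN_l\,\psi(K_l/N_l).$$

*Let $t>0$ and $1\le M<N$.*

*(a) If $\sqrt M\ge\sqrt\Delta+t$, Algorithm 1 recovers each fixed $\alpha\in\Sigma^{\rm nest}$ with probability at least $1-4e^{-t^2/16}$.*

*(b) If $\sqrt M\le\sqrt\Delta-9-t$, then $\mathsf P_M(f,\Sigma^\downarrow)\le4e^{-t^2/16}$ for every regularizer $f$.*

*Proof.* We use the following consequence of [10, Theorem 7.1]. Let $D$ be a closed convex cone, and let $\delta=\mathbb E\operatorname{dist}^2(g,D^\circ)$, where $g$ is standard Gaussian in $\mathbb R^N$. Put $s=|M-\delta|$. If $M\ge\delta$, then $D\cap\ker\Phi\neq\{0\}$ with probability at most

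$$4\exp\Big(-\frac{s^2}{8(\delta+s)}\Big)\le4\exp\Big(-\frac{(\sqrt M-\sqrt\delta)^2}{16}\Big). \tag{8}$$

If $M\le\delta$, the same bound holds for the probability that $D\cap\ker\Phi=\{0\}$.

Fix hierarchical weights $v$ and a signal with $K_l$ nonzero entries in each layer. Let $Q$ be the subdifferential of $f_v$ there. The descent cone $D$ has polar $\bigcup_{\tau\ge0}\tau Q$, and $\Pi_M(v)=\Pr\{D\cap\ker\Phi=\{0\}\}$. For $\tau\ge0$,

$$\mathbb E\operatorname{dist}^2(g,\tau Q)=\sum_l\Big[K_l(1+\tau^2v_l^2)+(N_l-K_l)\,\mathbb E(|\xi|-\tau v_l)_+^2\Big]\ge\Delta . \tag{9}$$

The weights of Algorithm 1 are hierarchical, and they give equality at $\tau=1$. For these weights $\delta\le\Delta$, so (a) follows from (8) and Step 4.

For (b), by Part I and (8), it suffices to prove $\sqrt\delta\ge\sqrt\Delta-9$ for every $v$. We follow an argument of Foygel and Mackey [11]. Scale $v$ so that $Q=u_0+B$, where $u_0$ is a unit vector and $B$ is a centered box orthogonal to it.

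Write the projection of $g$ onto $D^\circ$ as $\tau(g)(u_0+q)$, with $q\in B$. Then $\tau(g)$ is the inner product of this projection with $u_0$, so it is 1-Lipschitz in $g$. Put $\tau_0=\mathbb E\tau(g)+2$. If $\tau(g)\le\tau_0$, then $\tau_0u_0+\tau(g)q\in\tau_0Q$, and hence

$$\operatorname{dist}(g,\tau_0Q)\le\operatorname{dist}(g,D^\circ)+\tau_0-\tau(g).$$

The two distances and $\tau(g)$ are 1-Lipschitz, so each has variance at most 1. By Chebyshev's inequality, there is a point $g$ at which all three are within 2 of their means. Evaluating at this point gives $\mathbb E\operatorname{dist}(g,\tau_0Q)\le\sqrt\delta+8$. By (9),

$$\Delta\le(\sqrt\delta+8)^2+1\le(\sqrt\delta+9)^2. \qquad ∎$$

For the converse, let $\mathcal B$ be any nonempty family of $K$-element sets. Call a set *admissible* if it is contained in a member of $\mathcal B$.

By *side information* we mean a pair $A\subseteq U\subseteq\mathbb L$ such that $A\cup\{j\}$ is admissible for all $j\in U$. It tells the decoder that the support lies in $U$ and is compatible with the active indices $A$. The remaining signals form the class

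$$\Sigma[A,U]=\{\alpha\in\mathbb R^U:\ A\cup\operatorname{supp}\alpha\text{ is admissible}\}.$$

**Theorem 4.1 (Part III: Converse).** *The following are equivalent.*

*(a) $\mathcal B$ is the last term of a NAP model.*

*(b) For all side information $(A,U)$, all $1\le M<|U|$ and all regularizers $f$ on $\mathbb R^U$, there are weights $w\ge0$ with $\mathsf P_M(f,\Sigma[A,U])\le\mathsf P_M(f_w,\Sigma[A,U])$.*

*Proof.* Assume (a). The sets $T\subseteq U$ for which $T\cup A$ is admissible are the independent sets of a loopless matroid. It is obtained by restricting to $U$, contracting $A$, and adding the elements of $A$ back as coloops. Lemma 3.1 and Part I give (b).

Assume that (a) fails. By Lemma 3.1, the admissible sets do not form a matroid. The local form of the augmentation axiom [9, Theorem 39.1] then provides a set $A$ and distinct $a,b,c\notin A$ such that:

- $A\cup\{a\}$ and $A\cup\{b,c\}$ are admissible;
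- $A\cup\{a,b\}$ and $A\cup\{a,c\}$ are not.

Take $U=A\cup\{a,b,c\}$ and $M=|U|-1$, so that $d=1$. For $\mu>0$, put

$$\beta_1(\mu)=\Pr\{|g_0|<\mu|g_1|\},\qquad \beta_2(\mu)=\Pr\Big\{\mu|g_0|<\frac{|g_1|+|g_2|}{\sqrt2}\Big\}.$$

These functions are continuous. The first increases strictly from 0 to 1 and the second decreases from 1 to 0, so they cross at some $\mu_*$.

If $w_a=0$ or $w_b=w_c=0$, then (2) gives $\mathsf P_M(f_w,\Sigma[A,U])=0$. Otherwise put $\mu=w_a/\sqrt{w_b^2+w_c^2}$. Applying (2) to the two maximal supports, together with Lemma 4.2, gives

$$\mathsf P_M(f_w,\Sigma[A,U])\le\min\{\beta_1(\mu),\beta_2(\mu)\}\le\beta_1(\mu_*).$$

Now consider $f(z)=\mu|z_a|+\sqrt{z_b^2+z_c^2}$. Recovery occurs whenever the directional derivatives along both directions of the kernel are positive. Hence signals with $(\alpha_b,\alpha_c)\ne0$ are recovered with probability at least $\beta_1(\mu)$. All other signals of the class are recovered with probability at least

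$$\beta_3(\mu)=\Pr\Big\{\mu|g_0|<\sqrt{g_1^2+g_2^2}\Big\}>\beta_2(\mu).$$

For $\mu$ slightly larger than $\mu_*$, both $\beta_1(\mu)$ and $\beta_3(\mu)$ exceed $\beta_1(\mu_*)$. So (b) fails. ∎

### 4.2 Related works

The closest work is that of Traonmilin, Gribonval and Vaiter [3–5]. Their non-uniform compliance measure, equation (8) of [3], equals $\mathsf P_{N-1}(f,\Sigma)$. Part I maximizes it over all convex regularizers for every NAP model, and does the same for every other $M$. The reduction to a gauge in Step 1 is a version of a reduction in [3]. We do not address their uniform measure, which concerns one matrix recovering all signals.

Optimal weights for a *given* partition of the indices are studied in [12–14]. For such a partition, the quantity $\Delta$ and the weights $\lambda(p_l)$ come from that literature. Those works optimize within weighted ℓ1 minimization, whereas Part II(b) applies to every convex regularizer. Celentano and Montanari [15] prove asymptotic lower bounds for permutation-invariant convex penalties, given the distribution of the coefficients. Part I concerns the worst signal, needs no invariance, and is exact in finite dimension.

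Lemma 3.1 is a form of Gale's characterization of matroids [6], and it is closely related to Gaussian greedoids [7]. The canonical chain is the principal partition of the matroid [8], which Soto [16] used to reduce an online selection problem to uniformly dense minors. Matroid sparsity models were used in CS by Kyrillidis and Cevher [17]. The new ingredients here are, to our knowledge, the greedy selection of faces in Lemma 4.1 and the inequality in Lemma 4.2.

The theorem does not bound greedy or reweighted procedures, including Hierarchical CoSaMP. Models that grow by whole blocks are outside our definition of a model. The rooted-tree model lacks the NAP: a weak node with a strong child can enter the best three-node subtree and displace a member of the best two-node subtree.

## 5 Examples

### 5.1 Models with one layer

**Corollary 5.1.** *Suppose that a NAP model satisfies $r(A)\ge(K/N)|A|$ for all $A$. This holds, in particular, if $\mathcal B$ is invariant under a transitive group of permutations. Then, for every regularizer $f$ and every $1\le M<N$,*

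$$\mathsf P_M(f,\Sigma)\le\mathsf P_M(\|\cdot\|_1,\Sigma)=F(\sqrt K;\underbrace{1,\dots,1}_{N-K}).$$

*Proof.* The hypothesis is (4) for the chain with $L=0$. Under a transitive group, uniqueness in Lemma 3.2 makes $\mathbb L_0$ invariant, so $\mathbb L_0=\mathbb L$. Now apply Part I. ∎

Taking all $K$-sparse vectors answers the question in the title of [4], for the non-uniform measure: the ℓ1 norm is a best convex regularizer for all $N$, $K$ and $M$.

The corollary also covers signals with at most one nonzero entry in each of $K$ equal blocks, and signals on the edges of a complete graph with acyclic support. For fixed $N$ and $K$, these constraints do not raise the optimal worst-case probability of convex decoding at all.

### 5.2 Models with several layers

Consider the setting of [1], with a prescribed chain and at most $K_l\geq1$ nonzero entries in layer $l$. Suppose that the densities $K_l/N_l$ decrease strictly. Each $r_l$ is then a uniform matroid, so (4) holds and the prescribed chain is canonical. Part I shows that level-dependent weights are exactly optimal among convex regularizers. By the bound on $\Sigma^\downarrow$, knowing in addition that coarse coefficients dominate fine ones does not improve the optimum.

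As a second example, allow at most $K$ nonzero entries, of which at most $c$ lie in a band $B$ of $n$ indices. Assume $1\le c<K$, $c\le n$ and $K-c\le N-n$. The rank function is

$$r(A)=\min\{K,\ |A\setminus B|+\min(c,|A\cap B|)\}.$$

If $c/n\ge K/N$, Corollary 5.1 applies, and the constraint on the band is of no use to any convex decoder in the worst case. If $c/n<K/N$, the canonical chain has $\mathbb L_0=B^c$, and the threshold is

$$\Delta=(N-n)\,\psi\Big(\frac{K-c}{N-n}\Big)+n\,\psi\Big(\frac cn\Big).$$

## 6 Conclusion

For noiseless Gaussian measurements and the worst individual signal, a NAP model is exactly as useful to a fixed convex regularizer as one canonical chain of nested sets with its layer sparsities. The chain can be computed from the model, which gives a rule for the choice discussed in [1]. One weight per layer is optimal, and the persistence of weighted ℓ1 optimality under side information characterizes NAP models. We leave open the corresponding exact questions for uniform recovery and for non-Gaussian matrices.

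## Appendix 1

*Proof of Lemma 3.1.* Given a matroid, let $\mathcal B_k$ consist of its independent sets of size $k$. The greedy algorithm with weights $\alpha_i^2$ is optimal at every cardinality [9], so this model has the NAP.

Conversely, assume the NAP and put $\Omega_0=\emptyset$. Then $\Omega_{k+1}(\alpha)$ is obtained from $\Omega_k(\alpha)$ by adding the index of largest magnitude that yields a member of $\mathcal B_{k+1}$. By induction, $\Omega_K(\alpha)$ depends only on the ordering of the magnitudes.

Fix an ordering and an initial segment $I$ of it. There are generic vectors with this ordering arbitrarily close to the indicator of $I$. Therefore the set $\Omega_K$ associated with the ordering maximizes $|\Omega\cap I|$ over $\mathcal B$, for all initial segments $I$ at once.

Let $S,T\in\mathcal B$ and $a\in S\setminus T$. Order the indices with $S\setminus\{a\}$ first and $T\setminus S$ next. Then

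$$S\setminus\{a\}\subset\Omega_K\subseteq(S\setminus\{a\})\cup T .$$

So $\Omega_K=(S\setminus\{a\})\cup\{b\}$ for some $b\in T\setminus S$. This is the basis exchange axiom. ∎

*Proof of Lemma 3.2.* For any chain, choose a basis of each $r_l$. By downward induction on $l$, the union of the bases chosen in layers $l,\dots,L$ spans $\mathbb L_{l-1}^c$ and has $r(\mathbb L_{l-1}^c)$ elements. The case $l=0$ gives the last assertion.

Now take a chain produced by Algorithm 1. If $p_{l+1}\ge p_l$, then $\mathbb L_{l+1}$ would be a larger set than $\mathbb L_l$ with at least the same ratio at step $l$, which is impossible. Also $K_L=r(E_L)\ge1$, because every index lies in a basis. For $A\subseteq E_l$, the maximality of $p_l$ gives

$$r_l(A)=\rho(\mathbb L_l)-\rho(\mathbb L_l\setminus A)\ge K_l-p_l(N_l-|A|)=p_l|A| .$$

This proves (4).

For uniqueness, take any chain satisfying (4) and any $A\subseteq\mathbb L$. In each layer choose a basis with as many elements outside $A$ as possible. The union of these bases shows that

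$$\rho(A)\le\sum_l\big(K_l-r_l(E_l\setminus A)\big)\le\sum_lp_l|A\cap E_l| .$$

Equality holds when $A$ is a set of the chain. Hence, for $A\supsetneq\mathbb L_{l-1}$, the ratio in Algorithm 1 is at most $p_l$. It equals $p_l$ at $A=\mathbb L_l$, and it is smaller unless $A\subseteq\mathbb L_l$. So the algorithm must return this chain. ∎

## Appendix 2

*Proof of Lemma 4.1.* We construct faces $P=P_0\supseteq P_1\supseteq\dots\supseteq P_K$. The layers are visited in the order $0,\dots,L$, with $K_l$ steps spent in layer $l$.

While in layer $l$, call $j\in E_l$ *available* if it is outside the $r_l$-span of the indices already selected in that layer. By (4), all indices of the layer are available at first. At step $t$, do the following.

1. Maximize $|u_j|$ over $u\in P_{t-1}$ and available $j$. Let the maximum be $a$, attained at the index $i_t$ with sign $\sigma_{i_t}$.
2. Select $i_t$. Put $x_t=\sigma_{i_t}e_{i_t}$, where $e_i$ is the $i$-th coordinate vector, and $P_t=\operatorname{face}(P_{t-1},x_t)$.
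3. Assign the weight $w_j=a$ to every index that ceases to be available, including $i_t$.

The selected indices form a basis of each $r_l$. Thus every index receives a weight, and $\Omega=\{i_1,\dots,i_K\}$ belongs to $\mathcal B$ by Lemma 3.2.

When the weight $w_j$ is assigned, $|u_j|\le w_j$ on the current face. Moreover $u_{i_t}=\sigma_{i_t}w_{i_t}$ on $P_t$. Therefore

$$P_K\subseteq Q(w,\Omega,\sigma). \tag{10}$$

If $w_\Omega=0$, then $w=0$ and no step shrinks the face. Then (10) gives $P=\{0\}$, which is excluded.

*Proof of (i).* Let $a_1,\dots,a_{K_l}$ be the maxima found in layer $l$, and put $a_{K_l+1}=0$. This sequence is nonincreasing, since both the face and the set of available indices shrink.

Let $n_k$ be the number of unavailable indices of the layer after $k$ of its steps. These indices have $r_l$-rank $k$, so $n_k\le k/p_l$ by (4). Hence

$$\sum_{i\in E_l}w_i^2=\sum_{k=1}^{K_l}n_k(a_k^2-a_{k+1}^2)\le\frac1{p_l}\sum_{k=1}^{K_l}k(a_k^2-a_{k+1}^2)=\frac1{p_l}\sum_{i\in\Omega\cap E_l}w_i^2 .$$

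*Proof of (ii).* We use the limiting behavior of faces under perturbation; compare [18, Theorem 24.6]. By downward induction on $t$, we construct vectors $\alpha^{(t)}$ such that

$$\operatorname{face}(P_{t-1},\alpha^{(t)})\subset O .$$

By (10), we may start with $\alpha^{(K)}=x_K$. Given $\alpha^{(t+1)}$, set $\alpha^{(t)}=x_t+\varepsilon\alpha^{(t+1)}$. We claim that every sufficiently small $\varepsilon\in(0,1)$ works.

Otherwise there are $\varepsilon_n\downarrow0$ and points $u_n\in\operatorname{face}(P_{t-1},x_t+\varepsilon_n\alpha^{(t+1)})$ outside $O$. After passing to a subsequence, they converge to some $u\notin O$. The limit maximizes $\langle\cdot,x_t\rangle$ on $P_{t-1}$, so $u\in P_t$. For every $u'\in P_t$,

$$\varepsilon_n\langle u_n-u',\alpha^{(t+1)}\rangle\ge\langle u'-u_n,x_t\rangle\ge0 .$$

Dividing by $\varepsilon_n$ and passing to the limit gives $u\in\operatorname{face}(P_t,\alpha^{(t+1)})\subset O$, a contradiction.

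The vector $\alpha^{(1)}$ has support $\Omega$, signs $\sigma$, and strictly decreasing magnitudes along $i_1,\dots,i_K$. So it lies in $\Sigma^\downarrow$. Testing against a point of $P_K$ gives

$$h_P(\alpha^{(1)})\ge\sum_{i\in\Omega}w_i|\alpha^{(1)}_i|>0 .$$

Rescaling to $h_P=1$ changes neither the face nor membership in $\Sigma^\downarrow$. ∎

## Appendix 3

*Proof of Lemma 4.2.* By scaling, take $h=1$. Then $F(w)=\mathbb E\,\gamma(Z(w))$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. This function is continuous and symmetric, and it vanishes if $n<d$. It therefore suffices to take $n\ge d$ and positive weights, and to prove

$$w_1\ge w_2\quad\Longrightarrow\quad\partial_1F(w)\le\partial_2F(w). \tag{11}$$

Almost surely, any $d$ of the vectors $g_j$ are linearly independent. The facets of $Z(w)$ then come in opposite pairs, indexed by the sets $J\subset\{1,\dots,n\}$ with $|J|=d-1$.

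Fix such a $J$. Let $H_J$ be the span of the $g_j$ with $j\in J$, let $\theta_J$ be a unit normal to $H_J$ determined by these vectors, and put $Z_J=\sum_{j\in J}w_j[-g_j,g_j]$. For $i\notin J$, write $g_i=\xi_i\theta_J+g_i'$ with $g_i'\in H_J$. The facet with outer normal $\theta_J$, and its distance from the origin, are

$$Z_J+\sum_{i\notin J}w_i\operatorname{sgn}(\xi_i)\,g_i\qquad\text{and}\qquad b_J=\sum_{i\notin J}w_i|\xi_i| .$$

The facet normals do not depend on $w$. The derivative of the Gaussian measure of a polytope with respect to a facet offset is the integral of the Gaussian density over that facet. Here this integral equals

$$\varphi(b_J)\ \gamma_{H_J}\Big(Z_J+\sum_{i\notin J}w_i\operatorname{sgn}(\xi_i)\,g_i'\Big), \tag{12}$$

where $\varphi$ is the standard normal density and $\gamma_{H_J}$ is the standard Gaussian measure on $H_J$. Since (12) is at most $\varphi(0)$ and $\partial b_J/\partial w_i=|\xi_i|\le\|g_i\|_2$, we may differentiate under the expectation.

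Given $(g_j)_{j\in J}$, the variables $\xi_i$ and the vectors $g_i'$ are independent and standard Gaussian, in $\mathbb R$ and in $H_J$ respectively. Let $g'$ be a further standard Gaussian vector in $H_J$, and define

$$q(c;w_J)=\Pr\{\sqrt c\,g'\in Z_J\},$$

with $q=1$ when $d=1$. By exchangeability of the $g_j$, this is the same symmetric function for every $J$. It is nonincreasing in $c$ and nondecreasing in each weight. Averaging (12) gives

$$\partial_jF(w)=2\sum_{J\not\ni j}\mathbb E\Big[|\xi_j|\,\varphi\Big(\sum_{i\notin J}w_i|\xi_i|\Big)\Big]\ q\Big(1+\sum_{i\notin J}w_i^2;\ w_J\Big). \tag{13}$$

We compare (13) for $j=1$ and $j=2$, term by term.

*Sets $J$ containing neither 1 nor 2.* The factor $q$ is common to both terms. Put $R=\sum_{i\notin J\cup\{1,2\}}w_i|\xi_i|$. Exchanging $\xi_1$ and $\xi_2$ shows that the difference of the two expectations equals

$$\tfrac12\,\mathbb E\Big[(|\xi_1|-|\xi_2|)\big(\varphi(w_1|\xi_1|+w_2|\xi_2|+R)-\varphi(w_1|\xi_2|+w_2|\xi_1|+R)\big)\Big].$$

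The two arguments of $\varphi$ differ by $(w_1-w_2)(|\xi_1|-|\xi_2|)$, and $\varphi$ decreases on $[0,\infty)$. So this difference is nonpositive.

*The remaining sets.* Let $I$ be a set of size $d-2$ containing neither 1 nor 2. Pair the term $J=I\cup\{2\}$ of $\partial_1F$ with the term $J=I\cup\{1\}$ of $\partial_2F$. Put

$$R=\sum_{i\notin I\cup\{1,2\}}w_i|\xi_i|,\qquad c=1+\sum_{i\notin I\cup\{1,2\}}w_i^2 .$$

With $\xi$ standard normal and independent of $R$, the two terms are, apart from the factor 2,

$$\mathbb E\big[|\xi|\varphi(w_1|\xi|+R)\big]\,q(c+w_1^2;w_I,w_2)\qquad\text{and}\qquad \mathbb E\big[|\xi|\varphi(w_2|\xi|+R)\big]\,q(c+w_2^2;w_I,w_1).$$

Since $w_1\ge w_2$, each factor on the left is at most the corresponding factor on the right. This proves (11). ∎
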